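\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Reg}{\mathsf{Reg}_T}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\allowdisplaybreaks

\title{Multi-component stability-penalty-adaptive learning rates:\\
Tight best-of-both-worlds bounds for bandits with unknown sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm should benefit from structure in the losses without being told about it. We study best-of-both-worlds (BOBW) guarantees for $k$-armed bandits with $s$-sparse signed losses and an adaptive adversary. We extend the stability-penalty-adaptive learning rate to regularizers with many separately tuned components, and obtain one algorithm that knows neither $s$ nor the horizon $T$. For every $T\ge k$, its adversarial regret is $O(\sqrt{sT\log(\e k/s)}+k\log(\e T/k))$, which is optimal. Its stochastic regret grows as $O(\sum_{i\ne a^*}(\sigma_i^2/\Delta_i+1)\log T)$ for variances $\sigma_i^2$ and gaps $\Delta_i$. These bounds answer two questions of Tsuchiya, Ito, and Honda. In the adversarial regime with a self-bounding constraint, we prove upper and lower bounds that match for small gaps, including all logarithmic factors and the dependence on the corruption level. In particular, even with zero corruption, this regime is harder for BOBW algorithms than the stochastic regime by a factor of order $\log(\e k/s)$.
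\end{abstract}

\section{Introduction}
This paper concerns the multi-armed bandit (MAB) problem with losses $\ell_t\in[-1,1]^k$. In each of $T$ rounds, a learner pulls one arm and sees the loss of that arm alone. Its performance is compared with that of the best fixed arm.

Follow-the-regularized-leader (FTRL) gives two kinds of improvement over the worst-case regret $\Theta(\sqrt{kT})$. The first is a \emph{data-dependent bound}, such as a bound for loss vectors with at most $s$ nonzero entries. For known $s$, Kwon and Perchet~\cite{KP} obtained $O(\sqrt{sT\log(\e k/s)})$ for nonnegative losses, and Bubeck, Cohen, and Li~\cite{BCL} obtained $O(\sqrt{sT\log k}+k\log T)$ for signed losses. The second is a \emph{best-of-both-worlds} (BOBW) guarantee~\cite{BS,ZS}, in which an adversarially robust algorithm has polylogarithmic regret on stochastic losses.

Tsuchiya, Ito, and Honda~\cite{TIH} combined the two through their stability-penalty-adaptive (SPA) learning rate. Without knowing $s$, they obtained leading terms $\sqrt{sT\log k\log T}$ in the adversarial regime and $s\log T\log(kT)/\Dm$ in the stochastic regime, where $\Dm$ is the smallest gap. They asked whether $\sqrt{sT\log(k/s)}$ is attainable for unknown $s$. They also asked whether a sparsity-dependent bound can coexist with a stochastic bound that has a single $\log T$ and depends on the individual gaps.

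The closest later work is by Nguyen, Ito, Komiyama, and Mehta~\cite{NIKM}. Building on stability-penalty matching~\cite{ITH24}, they improved the two terms to $\sqrt{sT\log k}$ and $s\log k\log T/\Dm$. They replace $\log k$ by $\log(k/s)$ when $s$ is known, and they leave the tightness of their bounds open.

The remaining difficulty lies in the shape of the regularizer. The best exponent of a Tsallis entropy depends on $s$, and a scalar learning rate cannot change that exponent. Moreover, the existing sparsity-dependent bounds use a rate shared by all arms, whereas variance-dependent bounds use one rate per arm~\cite{ITH22}. Appendix~\ref{app:related} discusses further related work.

\subsection{Contribution of this study}
We let the algorithm learn the shape of its regularizer. The results are as follows (see also Table~\ref{tab}).
\begin{itemize}
\item (Section~\ref{sec:lr}) We introduce a \emph{multi-component SPA learning rate}. Its bound lets us choose in hindsight which component accounts for each round (Theorem~\ref{thm:spa}).
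\item (Section~\ref{sec:bobw}) We use one shared component and $k$ private components at each dyadic scale of the selection probability. The resulting algorithm answers both questions above, against adaptive adversaries and for every $T\ge k$ (Theorem~\ref{thm:main}).
\item (Section~\ref{sec:lb}) We prove a matching lower bound under a self-bounding constraint, which separates this regime from the stochastic one. The same construction shows that our adversarial bound is optimal (Theorem~\ref{thm:lb}).
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\caption{Orders of regret for $s$-sparse losses in $[-1,1]^k$, omitting additive terms of order $k\,\mathrm{polylog}(T)$. S.B.\ denotes a self-bounding constraint with $C=0$, which includes the stochastic regime. The S.B.\ lower bound is for BOBW algorithms, small gaps, and large $T$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Reference & $s$-agnostic? & Regime & Regret bound\\
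\midrule
Tsuchiya et al.~\cite{TIH} & Yes & Adv. & $\sqrt{sT\log k\log T}$\\
 & & S.B. & $s\log T\log(kT)/\Dm$\\
Nguyen et al.~\cite{NIKM} & Yes & Adv. & $\sqrt{sT\log k}$\\
 & & S.B. & $s\log k\log T/\Dm$\\
Nguyen et al.~\cite{NIKM} & No & Adv. & $\sqrt{sT\log(\e k/s)}$\\
 & & S.B. & $s\log(\e k/s)\log T/\Dm$\\
\midrule
\textbf{Theorem~\ref{thm:main}} & Yes & Adv. & $\sqrt{sT\log(\e k/s)}$\\
 & & S.B. & $s\log(\e k/s)\log T/\Dm$\\
 & & Stoc. & $\sum_{i\ne a^*}\sigma_i^2\log T/\Delta_i+\sigma_{a^*}^2/\Dm=O(s\log T/\Dm)$\\
\textbf{Theorem~\ref{thm:lb}} & -- & Adv. & $\Omega(\sqrt{sT\log(\e k/s)})$\\
 & & S.B. & $\Omega(s\log(\e k/s)\log T/\Dm)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}
\paragraph{Notation}
We write $\mathcal P_k$ for the probability simplex, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $D_f$ for the Bregman divergence of $f$. The symbols $O$, $\Omega$, $\lesssim$, and $\gtrsim$ hide universal constants only. Throughout, $T\ge k\ge2$, $1\le s\le k$, and
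\[
\bar s=s\log(\e k/s),\qquad \Lambda=k\log(\e T/k).
\]

\subsection{Multi-armed bandits}
In round $t$, the environment chooses $\ell_t\in[-1,1]^k$ and the learner draws $A_t\sim p_t\in\mathcal P_k$. The two choices are independent given the past. The learner then observes $\ell_{tA_t}$. We write $\E_t$ for expectation given the past. As in~\cite{TIH}, the regret is
\[
\Reg=\max_{a\in[k]}\E\Big[\sumT(\ell_{tA_t}-\ell_{ta})\Big].
\]
An environment is \emph{$s$-sparse} if every $\ell_t$ has at most $s$ nonzero entries almost surely.

\subsection{Considered regimes}
In the \emph{adversarial regime}, the law of $\ell_t$ may depend arbitrarily on the past, including the learner's actions.

\begin{definition}[\cite{ZS}]
Let $\Delta\in[0,2]^k$ and $C\ge0$. An environment satisfies a \emph{$(\Delta,C,T)$ self-bounding constraint} if every algorithm has $\Reg\ge\E[\sumT\Delta_{A_t}]-C$.
\end{definition}

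In the \emph{stochastic regime with corruption level $C$}, we have $\ell_t=\ell'_t+\kappa_t$ and $\E[\sumT\|\kappa_t\|_\infty]\le C$. Here $\ell'_t\in[-1,1]^k$ is drawn from a fixed distribution, independently of the past and of $A_t$. Its coordinates have means $\mu_i$ and variances $\sigma_i^2$, and $\Delta_i=\mu_i-\min_a\mu_a$. The case $C=0$ is the \emph{stochastic regime}.

Whenever gaps appear, we assume as in~\cite{TIH,NIKM} that exactly one arm $a^*$ has gap zero, and we put $\Dm=\min_{i\ne a^*}\Delta_i$.

\section{Preliminaries}
\paragraph{Follow-the-regularized-leader}
Given loss estimates $\hat y_t$, predictions $m_t$, and strictly convex barrier regularizers $\Phi_t$, optimistic FTRL~\cite{RS} plays
\begin{equation}\label{eq:ftrl}
p_t=\operatorname*{arg\,min}_{p\in\mathcal P_k}\{F_t(p)+\ip{m_t}{p}\},\qquad
F_t(p)=\sum_{u<t}\ip{\hat y_u}{p}+\Phi_t(p).
\end{equation}
Let $q_t$ minimize $F_t$. By optimality of $p_t$, we have $F_t(q)-F_t(p_t)+\ip{m_t}{q-p_t}=D_{\Phi_t}(q,p_t)$. Since $F_t(q_t)\le F_t(p_t)$, it follows that $\ip{\hat y_t}{p_t}+F_t(q_t)-F_{t+1}(q_{t+1})$ is at most
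\[
W_t=\underbrace{\ip{\hat y_t-m_t}{p_t-q_{t+1}}-D_{\Phi_t}(q_{t+1},p_t)}_{\text{stability term}}
+\underbrace{\Phi_t(q_{t+1})-\Phi_{t+1}(q_{t+1})}_{\text{penalty term}}.
\]
Summing over $t$ gives, for any $p^*\in\mathcal P_k$,
\begin{equation}\label{eq:decomp}
\sumT\ip{\hat y_t}{p_t-p^*}\le\Phi_{T+1}(p^*)-\Phi_1(q_1)+\sumT W_t.
\end{equation}

\paragraph{Self-bounding technique}
Let $P=\E[\sumT(1-p_{ta^*})]$. A self-bounding constraint gives $\Dm P\le\Reg+C$, so a regret bound in terms of $P$ becomes an inequality in $\Reg$. We solve such inequalities using the following fact about nonnegative numbers:
\begin{equation}\label{eq:solve}
x\lesssim\sqrt{a(x+b)}+c\quad\Longrightarrow\quad x\lesssim a+\sqrt{ab}+c.
\end{equation}

\section{Multi-component SPA learning rate and regret bound}\label{sec:lr}
Suppose that the regularizer is a weighted sum of components. In round $t$, a finite set $\calR_t$ of \emph{active} components supplies curvature in the relevant direction. The stability cost is $z_t/\beta_t$, and raising the weight of $r\in\calR_t$ costs $h_{tr}$ per unit.

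\begin{definition}[Multi-component SPA learning rate]\label{def:spa}
Let $\beta_0>0$, $z_t\ge0$, and $h_{tr}>0$. Starting from $w_{1r}=0$, set
\[
\beta_t=\beta_0+\sum_{r\in\calR_t}w_{tr},\qquad
w_{t+1,r}=w_{tr}+\frac{z_t}{\beta_th_{tr}}\quad(r\in\calR_t),
\]
and leave the other weights unchanged.
\end{definition}

A set of rounds $\calT$ is a \emph{cell of height $\bar h$} if one component $r$ satisfies $r\in\calR_t$ and $h_{tr}\le\bar h$ for all $t\in\calT$.

\begin{theorem}[Multi-component SPA regret bound]\label{thm:spa}
Suppose that $z_t\le2\beta_0^2h_{tr}$ for all $t$ and $r\in\calR_t$. Then every cell $\calT$ of height $\bar h$ satisfies
$\sum_{t\in\calT}z_t/\beta_t\le\sqrt{2\bar h\sum_{t\in\calT}z_t}$.
Hence, if $|\calR_t|\le d$ for all $t$, every cover of $[T]$ by cells $\calT_c$ of heights $\bar h_c$ gives
\[
\sumT\Big(\frac{z_t}{\beta_t}+\sum_{r\in\calR_t}(w_{t+1,r}-w_{tr})h_{tr}\Big)
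\le(d+1)\sum_c\sqrt{2\bar h_c\sum_{t\in\calT_c}z_t}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:spa}.

\begin{remark}
With one component, this is the stability-penalty matching rule of~\cite{ITH24,NIKM}. Grouping rounds by the size of the penalty also comes from~\cite{ITH24}. With several components, one run satisfies the bounds for all covers at once. We will use different covers in different regimes.
\end{remark}

\section{Best-of-both-worlds with optimal sparsity-dependent bound}\label{sec:bobw}
\subsection{Algorithm}
\paragraph{Regularizer}
Let $v(p)=p(1-p)$. For integers $j\ge2$, define
\[
g_j(p)=\frac{v(p)}{2^{-j}+v(p)}.
\]
This function is concave, takes values in $[0,1]$, and has curvature of order $4^j$ where $v(p)\approx2^{-j}$. We use~\eqref{eq:ftrl} with
\[
\Phi_t(p)=\sum_{i=1}^kf_{ti}(p_i),\qquad
f_{ti}=-60\log v-\sum_{j\ge2}(B_{tj}+b_{tij})\,g_j .
\]
The \emph{shared} weights $B_{tj}$ and the \emph{private} weights $b_{tij}$ start at zero. The prediction $m_{ti}$ is the average of the losses observed so far from arm $i$, or zero if there are none.

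\paragraph{Loss estimator}
After computing $p_t$, put
\[
x_{ti}=v(p_{ti}),\qquad h_{tj}=\sum_{i=1}^kg_j(p_{ti}).
\]
The \emph{scale} $j_{ti}$ of arm $i$ is the integer $j$ with $2^{-j-1}<x_{ti}\le2^{-j}$. Its \emph{level} $n_{ti}$ is the least integer $n\ge0$ with $h_{t,j_{ti}}\le2^n$.

Suppose that $p_{ti}\le1/2$ and that some round $u<t$ has $A_u=i$, $p_{ui}\le1/2$, and $(j_{ui},n_{ui})=(j_{ti},n_{ti})$. Then set $c_{ti}=\ell_{ui}$ for the latest such $u$. In all other cases set $c_{ti}=m_{ti}$. Draw $A_t\sim p_t$ and form the unbiased estimate
\[
\hat y_{ti}=c_{ti}+\ind{A_t=i}\,\frac{\ell_{ti}-c_{ti}}{p_{ti}}.
\]

\paragraph{Learning rate}
Define
\[
z_{ti}=(1-p_{ti})^2\big(p_{ti}(\ell_{ti}-m_{ti})^2+(1-p_{ti})(\ell_{ti}-c_{ti})^2\big),\qquad
\beta_{ti}=600+B_{t,j_{ti}}+b_{t,i,j_{ti}}.
\]
Let $x_t,j_t,n_t,z_t,\beta_t$ denote the values for $i=A_t$, all of which are observable, and let $\delta_t=z_t/\beta_t$. Only two weights change:
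\[
B_{t+1,j_t}=B_{t,j_t}+\delta_t/h_{t,j_t},\qquad b_{t+1,A_t,j_t}=b_{t,A_t,j_t}+\delta_t.
\]
This is Definition~\ref{def:spa} with $\beta_0=600$ and two active components, whose penalties are $h_{t,j_t}$ and $1$.

\subsection{Regret bounds}
For $\mu\in[-1,1]^k$, define the total and the observed variation around $\mu$ by
\[
Q=\E\Big[\sumT\|\ell_t-\mu\|^2\Big],\qquad M=\E\Big[\sumT(\ell_{tA_t}-\mu_{A_t})^2\Big]\le\min\{Q,4T\}.
\]
For $\mu=0$, $Q$ is the expectation of the quantity $L_2$ in~\cite{TIH}.

\begin{theorem}[BOBW with optimal sparsity-dependent bound]\label{thm:main}
The above algorithm, whose only input is $k$, satisfies the following for every $T\ge k$.

\noindent\textup{(I)} In the adversarial regime, for every $\mu\in[-1,1]^k$,
\[
\Reg=O\Big(\sqrt{Q\log(\e+kM/Q)}+\Lambda\Big),
\]
where the square root is zero if $Q=0$. In particular, in every $s$-sparse environment,
\[
\Reg=O\Big(\sqrt{sT\log(\e k/s)}+k\log(\e T/k)\Big).
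\]
\textup{(II)} In an $s$-sparse environment with a $(\Delta,C,T)$ self-bounding constraint,
\[
\Reg=O\big(HL+\sqrt{CHL}+\Lambda\big),\qquad
H=\frac{s\log(\e k/s)}{\Dm},\quad L=\log\Big(\e+\frac{\Dm T}{H+C}\Big).
\]
\textup{(III)} In the stochastic regime with corruption level $C$,
\[
\Reg=O\big(V+\sqrt{CV}\big),\qquad
V=\sum_{i\ne a^*}\Big(\frac{\sigma_i^2}{\Delta_i}+1\Big)\log T+\frac{\sigma_{a^*}^2}{\Dm}.
\]
In \textup{(I)} and \textup{(II)}, sparsity can be weakened to $\E_t\|\ell_t-\mu\|^2\le s$ for all $t$, with a fixed unknown $\mu\in[-1,1]^k$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. An $s$-sparse distribution has $\sum_i\sigma_i^2\le s$, so (III) gives $O((s/\Dm+k)\log T)$ in the stochastic regime. Thus the factor $\log k$ in~\cite{NIKM} disappears even when all gaps are equal. The coefficient of $\log T$ in $V$ has the best order expressible through gaps and variances~\cite{ITH22}.

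\paragraph{Key elements of the proof}
We first show that $\Reg\lesssim\E[\sum_t\delta_t]+\Lambda$. For (I) and (II), we cover the rounds by cells of the shared components. In the adversarial regime, the costs of the scales with $2^j\le s$ or $2^j>k$ form geometric series. Only $O(\log(\e k/s))$ scales remain, and $s$ enters only through this split in the analysis. For (III), we use cells of the private components, which treat each arm separately. The choice of $c_{ti}$ ensures that a large loss observed in one cell is not charged to a cell with a much larger penalty.

\paragraph{Implementation}
The weight updates are explicit, and only finitely many weights are nonzero. Problem~\eqref{eq:ftrl} is separable with one linear constraint, so it reduces to nested one-dimensional root finding.

\section{Lower bounds for sparse multi-armed bandits}\label{sec:lb}
This section shows that the logarithmic factors in Theorem~\ref{thm:main}~(I) and (II) are necessary.

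\begin{theorem}\label{thm:lb}
Let $s\in[k]$ and $T\ge k$. Fix any algorithm, which may know all parameters, and let $R$ be the supremum of its regret over $s$-sparse environments.

\noindent\textup{(I)} We have $R=\Omega(\sqrt{\bar sT}+\Lambda)$.

\noindent\textup{(II)} There is a universal constant $c_1>0$ with the following property. Let $0<\Dm\le c_1s/k$ and $C\ge0$, and define $H,L$ as in Theorem~\ref{thm:main}. Suppose that
\[
\rho:=\frac{\Dm T}{H+C}\ge1\qquad\text{and}\qquad R\le c_1\rho^{1/4}\sqrt{\bar sT}.
\]
Then some $s$-sparse environment with a $(\Dm(\mathbf 1-e_1),C,T)$ self-bounding constraint forces
\[
\Reg=\Omega\big(HL+\sqrt{CHL}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lb}. With the other parameters fixed, any algorithm with $R=o(T^{3/4})$ meets the condition in (II) for large $T$.

The term $\Lambda$ leaves no gap between the two theorems. Indeed, $\Dm\le s/k$ implies $H\ge k\log(\e k/s)$. Taking logarithms in the identity $T/k=\rho(1+C/H)(H/k)^2(k/\bar s)$ then gives $\Lambda\lesssim HL+\sqrt{CH}$.

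\begin{remark}
Take $C=0$, a small gap, and large $T$. Every BOBW algorithm then suffers $\Omega(s\log(\e k/s)\log T/\Dm)$ under some self-bounding constraint, while ours suffers $O(s\log T/\Dm)$ on every $s$-sparse i.i.d.\ instance. An analysis that uses only sparsity and the self-bounding constraint therefore cannot give the optimal stochastic bound.
\end{remark}

\section{Conclusion and future work}
Tuning shared and private components at every probability scale gives one algorithm that is optimal in the adversarial regime, optimal under a self-bounding constraint with small gaps, and variance-adaptive in the stochastic regime. The factor $\log(\e k/s)$ in Theorem~\ref{thm:lb} uses signed losses and an adaptive adversary, and we do not claim it for narrower models. We have not optimized constants. It remains to allow several optimal arms and to apply the multi-component rate to partial monitoring.

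\begin{thebibliography}{99}\small
\bibitem{AC} P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
\bibitem{BCL} S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
\bibitem{BS} S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
\bibitem{CIM} Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya. \emph{Inequalities}. Cambridge University Press, 1952.
\bibitem{HK} E. Hazan and S. Kale. Better algorithms for benign bandits. JMLR, 2011.
\bibitem{Ito} S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS, 2024.
\bibitem{ITH22} S. Ito, T. Tsuchiya, and J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT, 2022.
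\bibitem{ITH24} S. Ito, T. Tsuchiya, and J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. COLT, 2024.
\bibitem{KP} J. Kwon and V. Perchet. Gains and losses are fundamentally different in regret minimization: The sparse case. JMLR, 2016.
\bibitem{MS} S. Masoudian and Y. Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. COLT, 2021.
\bibitem{NIKM} Q. Nguyen, S. Ito, J. Komiyama, and N. A. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. COLT, 2025.
\bibitem{RS} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
\bibitem{TIH} T. Tsuchiya, S. Ito, and J. Honda. Stability-penalty-adaptive follow-the-regularized-leader: Sparsity, game-dependency, and best-of-both-worlds. NeurIPS, 2023.
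\bibitem{WL} C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
\bibitem{Zhang} M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
\bibitem{ZLW} J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.
\bibitem{ZS} J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
\end{thebibliography}

\appendix
\section{Additional related work}\label{app:related}
\paragraph{Data-dependent bounds}
Bounds in terms of $Q$ were studied in~\cite{HK,BCL}. A second algorithm in~\cite{NIKM} combines the leading terms $\sqrt{Q\log k}$ and $k\log T/\Dm$. Theorem~\ref{thm:main} refines both. Ito et al.~\cite{ITH22} obtained the variance-dependent coefficient of $\log T$ together with worst-case regret $O(\sqrt{kT\log T})$. For nonnegative losses, Zhang~\cite{Zhang} obtained a BOBW guarantee with adversarial regret $O(\sqrt{kL^*}+k)$, where $L^*$ is the loss of the best arm. This gives $O(\sqrt{sT}+k)$ for sparse nonnegative losses, but shifting signed losses into that range destroys sparsity.

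\paragraph{Algorithmic ideas}
The constant log-barrier comes from~\cite{BCL}, and regularizing $1-p_i$ as well as $p_i$ comes from~\cite{ZLW,ITH22}. Empirical means are used as predictions in~\cite{ITH22}, and last observed losses in~\cite{WL}. Matching the penalty to the observed stability, with either a shared rate or arm-wise rates, appears in~\cite{NIKM}. The form of the logarithm $L$ originates in~\cite{MS}.

\paragraph{Lower bounds}
Auer and Chiang~\cite{AC} used geometrically growing windows to prove BOBW lower bounds. Our second-moment calculation is related to those of~\cite{Ito,CIM} for bandits with expert advice.

\section{Proof of Theorem~\ref{thm:spa}}\label{app:spa}
Write $\delta_t=z_t/\beta_t$ and $S_t=\sum_{u\in\calT,\,u<t}\delta_u$. Each round $u\in\calT$ raises the weight of the cell's component by at least $\delta_u/\bar h$. Hence $\beta_t\ge\beta_0+S_t/\bar h$ for $t\in\calT$. Also, $\delta_t\le z_t/\beta_0\le2\beta_0\bar h$. Therefore
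\[
(S_t+\delta_t)^2-S_t^2=\delta_t(2S_t+\delta_t)\le2\bar h\delta_t(S_t/\bar h+\beta_0)\le2\bar hz_t.
\]
Summing over $t\in\calT$ proves the first claim. The second follows because its $t$-th summand equals $(1+|\calR_t|)\delta_t$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We may assume $\Reg\ge0$. The definitions give $z_{ti}\le4(1-p_{ti})^2$ and $g_{j_{ti}}(p_{ti})>1/3$. They also give, for every arm $a$,
\begin{equation}\label{eq:basic}
\sum_ix_{ti}\le\min\{1,2(1-p_{ta})\},\qquad
h_{tj}\le\min\Big\{k,2^j\sum_ix_{ti}\Big\},\qquad
2^{n_{ti}}\le3h_{t,j_{ti}}.
\end{equation}
In particular, $2^{n_{ti}}\le\min\{2^{j_{ti}},2k\}$, at most $k$ different levels occur, and the assumption of Theorem~\ref{thm:spa} holds. Let $J=\lfloor\log_2T\rfloor$.

\subsection{Stability and penalty terms}
\begin{lemma}\label{lem:reg}
$\Reg\lesssim\Lambda+\E[\sumT\delta_t\ind{j_t\le J}]$.
\end{lemma}
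\begin{proof}
Put $\omega=2^{-j}$. Using $(v')^2=1-4v$ and $v\le1/4$, we obtain
\begin{equation}\label{eq:deriv}
-g_j''=\frac{2\omega(1+\omega-3v)}{(\omega+v)^3}\ge\frac{\omega}{2(\omega+v)^3},\qquad
v|g_j'|\le g_j,\qquad(-\log v)''\ge\frac1{2v^2}.
\end{equation}
Fix $t$ and $i$, and abbreviate $f=f_{ti}$, $p=p_{ti}$, $x=x_{ti}$, and $j=j_{ti}$. If $|q-p|\le x/2$, then $q\in(0,1)$ and $v(q)\le3x/2$. Moreover, $x\le\omega<2x$, and $\omega/(\omega+3x/2)^3$ decreases in $\omega$ on this range. Thus
\begin{equation}\label{eq:curv}
f''(q)\ge\frac{120}{9x^2}+\frac{B_{tj}+b_{tij}}{(7/2)^3x^2}\ge\frac{\beta_{ti}}{45x^2}
\qquad\text{for }|q-p|\le x/2.
\end{equation}

Let $\alpha_{ti}=\hat y_{ti}-m_{ti}$, so that $x|\alpha_{ti}|\le5/2$. Let
\[
G_i=f_{ti}-f_{t+1,i}=\delta_t\big(1/h_{t,j_t}+\ind{A_t=i}\big)g_{j_t}.
\]
Then $\sum_iG_i(p_{ti})\le2\delta_t\le1/2$. Concavity and~\eqref{eq:deriv} give $G_i(q)\le G_i(p)(1+|q-p|/x)$. Hence coordinate $i$ contributes at most $G_i(p)+\sup_q\varphi(q)$ to $W_t$, where
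\[
\varphi(q)=\big(|\alpha_{ti}|+G_i(p)/x\big)|q-p|-D_f(q,p).
\]
On each side of $p$, the function $\varphi$ is concave, and $\varphi(p)=0$. At distance $x/2$ from $p$, \eqref{eq:curv} gives $\varphi\le3/2-600/360<0$. So $\varphi$ is also negative at larger distances. Within distance $x/2$, \eqref{eq:curv} gives
$\varphi\le G_i(p)/2+45x^2\alpha_{ti}^2/(2\beta_{ti})$. Consequently,
\[
W_t\le3\delta_t+\frac{45}2\sum_i\frac{x_{ti}^2\alpha_{ti}^2}{\beta_{ti}}.
\]
Given the past and $\ell_t$, the variable $\alpha_{ti}$ has mean $\ell_{ti}-m_{ti}$ and variance $(\ell_{ti}-c_{ti})^2(1-p_{ti})/p_{ti}$. Thus $x_{ti}^2\alpha_{ti}^2$ has conditional mean $p_{ti}z_{ti}$, and $\E W_t\le26\,\E\delta_t$.

Apply~\eqref{eq:decomp} with $p^*=(1-k/T)e_a+\mathbf 1/T$. Replacing $e_a$ by $p^*$ costs at most $2k$. Since $q_1$ is uniform and $v(p_i^*)\ge v(1/T)\ge(k/T)v(1/k)$, we have $\Phi_{T+1}(p^*)-\Phi_1(q_1)\le60k\log(T/k)$. Unbiasedness now gives $\Reg\lesssim\Lambda+\E\sum_t\delta_t$.

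Finally, $j_{ti}>J$ implies $p_{ti}z_{ti}\le4x_{ti}<4/T$. The rounds with $j_t>J$ therefore contribute at most $k$ to $\E\sum_t\delta_t$.
\end{proof}

\subsection{Prediction errors}
Fix $\mu\in[-1,1]^k$ and write
\begin{gather*}
\pi_t=p_{tA_t},\qquad\varepsilon_t=(\ell_{tA_t}-\mu_{A_t})^2,\qquad\xi_t=(\ell_{tA_t}-m_{tA_t})^2,\\
\zeta_t=4\varepsilon_t\ind{\pi_t\le1/2}+2x_t(1-\pi_t)\xi_t.
\end{gather*}
Since $\varepsilon_t,\xi_t\le4$ and $2^{j_t}\le1/x_t$, we have
\begin{equation}\label{eq:zeta}
\zeta_t\le34(1-\pi_t),\qquad2^{j_t}\zeta_t\le8\varepsilon_t/\pi_t+2\xi_t,\qquad
\E_t[\varepsilon_t/\pi_t]=\E_t\|\ell_t-\mu\|^2.
\end{equation}
We will use Hardy's inequality~\cite{HLP}: for any real numbers $a_1,\dots,a_N$,
$\sum_{r\le N}(r^{-1}\sum_{u\le r}a_u)^2\le4\sum_{r\le N}a_r^2$.

\begin{lemma}\label{lem:pred}
\textup{(a)} Summing over the rounds with $A_t=i$, we have $\sum\xi_t\le2+10\sum\varepsilon_t$ and $\sum z_t\le2+14\sum\varepsilon_t$.

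\noindent\textup{(b)} Summing over the rounds with $(A_t,j_t,n_t)=(i,j,n)$, we have $\sum z_t\le4+\sum\zeta_t$.
\end{lemma}
\begin{proof}
Over the pulls of arm $i$, Hardy's inequality gives $\sum(m_{ti}-\mu_i)^2\le1+4\sum\varepsilon_t$. The first bound follows from $\xi_t\le2\varepsilon_t+2(m_{ti}-\mu_i)^2$.

For the other bounds, there are three kinds of rounds.
\begin{itemize}
\item If $\pi_t>1/2$, then $z_t=(1-\pi_t)^2\xi_t\le2x_t(1-\pi_t)\xi_t$.
\item If $t$ is the first round with $\pi_t\le1/2$ for its triple $(A_t,j_t,n_t)$, then $z_t\le\xi_t\le4$.
\item Otherwise, $t$ has an immediate predecessor $u(t)$ among the rounds with the same triple and $\pi_u\le1/2$. Then $z_t\le x_t(1-\pi_t)\xi_t+2\varepsilon_t+2\varepsilon_{u(t)}$.
\end{itemize}
The map $t\mapsto u(t)$ is injective. Summing proves (b). It also gives $\sum z_t\le\sum\xi_t+4\sum\varepsilon_t$ over the pulls of arm $i$, which completes (a).
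\end{proof}

\subsection{Adversarial regime}
Let $I=\{(j,n):2\le j\le J,\ 1\le2^n\le\min\{2^j,2k\}\}$. For $(j,n)\in I$, put
\[
Y_{jn}=\E\sumT\zeta_t\ind{j_t=j,\ n_t=n},
\]
and put $Y_{jn}=0$ outside $I$. The rounds with $(j_t,n_t)=(j,n)$ form a cell of height $2^n$ for a shared component. Lemma~\ref{lem:reg}, Theorem~\ref{thm:spa}, Lemma~\ref{lem:pred}~(b), and Jensen's inequality give
\begin{equation}\label{eq:shared}
\Reg\lesssim\Lambda+\sum_{(j,n)\in I}\sqrt{2^n(k+Y_{jn})}\lesssim\Lambda+\sum_{j,n}\sqrt{2^nY_{jn}}.
\end{equation}
The last step uses $\sum_I\sqrt{2^nk}\lesssim\sum_{j=2}^J\sqrt{k\min\{2^j,k\}}\lesssim\Lambda$.

Let $y_j=\sum_nY_{jn}$, $Q'=Q+k$, and $M'=M+k$. By Lemma~\ref{lem:pred}~(a), \eqref{eq:zeta}, and $M\le Q$,
\[
\sum_jy_j\lesssim M',\qquad\sum_j2^jy_j\lesssim Q'.
\]
By Cauchy--Schwarz in $n$, the last sum in~\eqref{eq:shared} is $O(\sum_j\sqrt{\min\{2^j,k\}y_j})$. We split the scales into three groups.
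\begin{itemize}
\item Those with $2^j\le Q'/M'$ contribute $\lesssim\sum\sqrt{2^jM'}\lesssim\sqrt{Q'}$.
\item Those with $2^j>k$ contribute $\lesssim\sum\sqrt{k2^{-j}Q'}\lesssim\sqrt{Q'}$.
\item There are $O(\log(\e+kM'/Q'))$ other scales. By Cauchy--Schwarz, they contribute $\lesssim\sqrt{Q'\log(\e+kM'/Q')}$.
\end{itemize}
The function $\Psi(Q,M)=Q\log(\e+kM/Q)$ is nondecreasing in each argument, homogeneous of degree one, and at most $Q+kM$. If $M\ge k$, then also $Q\ge k$, so $\Psi(Q',M')\le2\Psi(Q,M)$. If $M<k$, then $\Psi(Q',M')\le Q+k+2k^2$. In both cases $\Reg\lesssim\sqrt{\Psi(Q,M)}+\Lambda$. The sparse bound follows from $Q\le sT$ and $M\le4T$. This proves (I).

\subsection{Adversarial regime with a self-bounding constraint}
Assume $\E_t\|\ell_t-\mu\|^2\le s$. By~\eqref{eq:zeta}, $\E_t[2^{j_t}\zeta_t]\le16s$. We claim that
\begin{equation}\label{eq:four}
\sum_{j,n}2^jY_{jn}\lesssim sT,\qquad
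\sum_{j,n}2^nY_{jn}\lesssim sP,\qquad
\sum_{j,n}Y_{jn}\lesssim P,\qquad
Y_{jn}\lesssim2^{n-j}T.
\end{equation}
The first bound is immediate. The second uses $2^{n_t}\le6(1-p_{ta^*})2^{j_t}$, which follows from~\eqref{eq:basic}. For the other two, \eqref{eq:zeta} shows that arm $i$ contributes at most $34x_{ti}$ to $\E_t\zeta_t$. The third bound then follows from~\eqref{eq:basic}. For the fourth, each arm of scale $j$ contributes more than $1/3$ to $h_{tj}$. So at most $3\cdot2^n$ arms have scale $j$ and level $n$ in one round, and each has $x_{ti}\le2^{-j}$.

For $d\ge0$, let $U_d=\sum_n\sqrt{2^nY_{n+d,n}}$. Summing a geometric series over $2^n\le s$ and applying Cauchy--Schwarz over $s<2^n\le2k$ gives
\[
U_d^2\lesssim s\max_nY_{n+d,n}+\log(\e k/s)\sum_n2^nY_{n+d,n}.
\]
By~\eqref{eq:four}, we obtain $\sum_dU_d^2\lesssim\bar sP$ and $U_d^2\lesssim2^{-d}\bar sT$. Note that $0<P\le T$. Use the first estimate and Cauchy--Schwarz for $d<\log_2(T/P)$, and the second for the remaining $d$. Then~\eqref{eq:shared} becomes
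\[
\Reg\lesssim\Lambda+\sqrt{\bar sP\log(\e+T/P)}.
\]
The right-hand side increases in $P$, and $P\le(\Reg+C+H)/\Dm$. Hence
\[
\Reg\lesssim\Lambda+\sqrt{HL(\Reg+C+H)}.
\]
Now~\eqref{eq:solve} and $L\ge1$ prove (II).

\subsection{Stochastic regime with corruptions}
Let $\mu$ be the mean of $\ell'_t$. Define
\[
N_i=\E\sum_t\ind{A_t=i},\quad
C_i=\E\sum_t\ind{A_t=i}\|\kappa_t\|_\infty,\quad
Z_{ij}=\E\sum_tz_t\ind{A_t=i,\ j_t=j}.
\]
The rounds with $(A_t,j_t)=(i,j)$ form a cell of height $1$ for a private component. Lemma~\ref{lem:reg}, Theorem~\ref{thm:spa}, and Jensen's inequality give
\begin{equation}\label{eq:private}
\Reg\lesssim k\log T+\sum_i\sum_{j=2}^J\sqrt{Z_{ij}}.
\end{equation}

\paragraph{Suboptimal arms}
Since $|\kappa_{ti}|\le2$, we have $(\ell_{ti}-\mu_i)^2\le2(\ell'_{ti}-\mu_i)^2+4\|\kappa_t\|_\infty$. Lemma~\ref{lem:pred}~(a) gives $\sum_jZ_{ij}\lesssim1+\sigma_i^2N_i+C_i$. By Cauchy--Schwarz and $\sum_iC_i\le C$,
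\begin{equation}\label{eq:sub}
\sum_{i\ne a^*}\sum_{j=2}^J\sqrt{Z_{ij}}\lesssim k\log T+\sqrt{kC\log T}+\sum_{i\ne a^*}\sqrt{\sigma_i^2N_i\log T}.
\end{equation}

\paragraph{Optimal arm}
If $\pi_t\le1/2$, then $1\le4x_t(1-\pi_t)/\pi_t$. Hence every round with $(A_t,j_t)=(a^*,j)$ satisfies
\[
\zeta_t\le2^{-j}\Big(20(1-\pi_t)\frac{\varepsilon_t}{\pi_t}+4(m_{ta^*}-\mu_{a^*})^2\Big).
\]
Over all pulls of $a^*$, the expected sum of $(1-\pi_t)\varepsilon_t/\pi_t$ is at most $2\sigma_{a^*}^2P+4C$.

For the other term, let $S_r$ be the sum of $\ell'_{ta^*}-\mu_{a^*}$ over the first $r$ pulls of $a^*$, or over all its pulls if there are fewer. It is a sum of martingale differences, so $\E S_r^2\le r$. At pull $r+1$, the difference $m_{ta^*}-\mu_{a^*}$ equals $S_r/r$ plus the average of the first $r$ corruptions on this arm's pulls. Applying Hardy's inequality to these averages gives
\[
\E\sum_t\ind{A_t=a^*}(m_{ta^*}-\mu_{a^*})^2\le1+\sum_{r\le T}\frac2r+16C.
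\]
There are at most $k$ levels, so Lemma~\ref{lem:pred}~(b) yields $Z_{a^*j}\lesssim k+2^{-j}(\sigma_{a^*}^2P+C+\log T)$. Thus
\begin{equation}\label{eq:opt}
\sum_{j=2}^J\sqrt{Z_{a^*j}}\lesssim k\log T+\sqrt{\sigma_{a^*}^2P}+\sqrt C.
\end{equation}

Finally, $\Dm P\le\sum_i\Delta_iN_i\le\Reg+2C$ and $k\log T\le2V$. Substituting~\eqref{eq:sub} and~\eqref{eq:opt} into~\eqref{eq:private} and using Cauchy--Schwarz gives $\Reg\lesssim V+\sqrt{V(\Reg+2C)}$. By~\eqref{eq:solve}, this proves (III).\qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
\subsection{Common construction}
Let $p_t$ be the fixed algorithm's conditional law of $A_t$ given its past actions and observations. An adaptive environment may use this function of the history. We have $R\ge1/2$: take $\ell_1=-e_a$ for an arm with $p_{1a}\le1/2$, and zero losses afterwards.

We specify only the conditional marginals of $\ell_t\in\{-1,0,1\}^k$, since they determine the law of the observations and the regret. Suppose that coordinate $i$ is nonzero with probability $\theta_i$ and that $\sum_i\theta_i\le s$. Systematic sampling then gives an $s$-sparse joint law. Place disjoint half-open intervals of lengths $\theta_i$ in $[0,s)$, draw $U$ uniformly from $[0,1)$, and make coordinate $i$ nonzero exactly when its interval meets $U+\mathbb Z$.

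In a \emph{base environment with gap $\gamma$}, arm $1$ has loss $-1$ with probability $\gamma$ and loss $0$ otherwise. All other arms have conditional mean zero. For a positive integer $\tau\le T/4$, the \emph{window} at $\tau$ is $\{\tau,\dots,4\tau-1\}$. Let $X_a$ count the pulls of arm $a$ in the window, and let $X=\sum_{a\ne1}X_a$.

For $a\ne1$, \emph{alternative $a$} follows the base rule until the window ends, except that arm $a$ has conditional mean $-3\gamma$ inside the window. All later losses are zero. Write $\P_0$ and $\P_a$ for the two laws, and $\E_0$ and $\E_a$ for their expectations. Comparing with arm $a$ gives
\[
R\ge9\gamma\tau-4\gamma\tau-3\gamma\,\E_aX_a.
\]
If $\tau\ge R/\gamma$, then $\E_aX_a\ge4\tau/3$. Since $X_a\le3\tau$, this implies
\begin{equation}\label{eq:window}
\P_a(X_a>\tau/3)\ge1/3.
\end{equation}

\subsection{Exploration in one window}
Let $c_0=10^{-7}$ and $0<\gamma\le c_0s/k$. For $i\ne1$, put
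\[
\tilde p_{ti}=\frac{p_{ti}}{1-p_{t1}},\qquad
\theta_{ti}=\min\Big\{1,\frac s4\Big(\tilde p_{ti}+\frac1k\Big)\Big\},
\]
where $\tilde p_t$ is uniform on $\{2,\dots,k\}$ if $p_{t1}=1$. In the \emph{noisy base environment}, arm $i\ne1$ has losses $-1$ and $1$ with probability $\theta_{ti}/2$ each. Alternative $a$ changes these probabilities for arm $a$, inside the window, to $(\theta_{ta}+3\gamma)/2$ and $(\theta_{ta}-3\gamma)/2$. These environments are well defined and $s$-sparse, because $\theta_{ti}\ge3\gamma$ and $\gamma+\sum_{i\ne1}\theta_{ti}\le s$.

\begin{lemma}\label{lem:explore}
In the noisy base environment, every window with $\tau\ge R/(c_0\gamma)$ satisfies
$\P_0(X>c_0\bar s/\gamma^2)\ge1/10$.
\end{lemma}
\begin{proof}
Let $y=\min\{c_0\bar s/\gamma^2,\,20R/\gamma\}$ and $n=1000y/s$, so that $n\le\tau/3$. Since $\E_0X\le R/\gamma$, Markov's inequality gives $\P_0(X>20R/\gamma)\le1/20$. It therefore suffices to prove $\P_0(X>y)\ge1/10$.

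Up to the end of the window, the likelihood ratio of the observations under $\P_a$ and $\P_0$ is the product over the window of the factors
\[
1-3\gamma\ind{A_t=a}\,\ell_{ta}/\theta_{ta}.
\]
Let $\lambda_a$ be this product, stopped once the running value of $X$ exceeds $y$ or that of $X_a$ exceeds $n$. Under $\P_0$, given the past and $A_t$, a factor has mean $1$ and second moment $1+9\gamma^2\ind{A_t=a}/\theta_{ta}$. In each round, the factor of at most one arm differs from $1$. Hence $\E_0\lambda_a=1$ and $\E_0[\lambda_a\lambda_b]=1$ for $a\ne b$.

If $\theta_{ta}=1$, the second moment of the factor given $A_t=a$ is at most $\exp(9\gamma^2)$. If $\theta_{ta}<1$, its second moment given $A_t\ne1$ is $1+9\gamma^2\tilde p_{ta}/\theta_{ta}\le\exp(36\gamma^2/s)$. So the running value of $\lambda_a^2\exp(-9\gamma^2(4X/s+X_a))$ is a supermartingale. At the stopping time, $X\le y+1$ and $X_a\le n+1$. Therefore
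\[
\E_0\lambda_a^2\le\exp\big(9\gamma^2(1004y/s+5)\big)\le(\e k/s)^{1/1000}
\le\min\Big\{\frac{\e k}s,\ 1+\frac{\e k}{1000s}\Big\}.
\]
Let $\operatorname{avg}$ denote the average over $a\ne1$. The $\lambda_a$ are uncorrelated, so $\operatorname{avg}\lambda_a$ has mean $1$ and variance at most $2\e/1000<1/100$. For the event $\calG=\{X\le y\}$, this gives
\[
\operatorname{avg}\E_0\big[\lambda_a\ind{\calG}\big]\ge\P_0(\calG)-1/10.
\]
On $\calG$, at most $y/n=s/1000$ arms $a\ne1$ have $X_a>n$. By Cauchy--Schwarz,
\[
\operatorname{avg}\E_0\big[\lambda_a\ind{\calG,\ X_a>n}\big]\le\sqrt{\frac{\e k}s\cdot\frac s{1000(k-1)}}\le\frac1{10}.
\]
On $\calG\cap\{X_a\le n\}$, no stopping occurs and $\lambda_a$ is the full likelihood ratio. Combining the last two displays with~\eqref{eq:window}, we get
\[
2/3\ge\operatorname{avg}\P_a(X_a\le n)\ge\P_0(\calG)-1/5.
\]
Thus $\P_0(X>y)\ge2/15$.
\end{proof}

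\subsection{Adversarial regime}
We first prove $R\gtrsim\Lambda$. Use the base environment with $\gamma=1/4$ in which all arms $a\ne1$ have zero loss. In alternative $a$, arm $a$ has loss $-1$ with probability $3/4$ inside the window, and $0$ otherwise. These environments are $1$-sparse.

Until arm $a$ is pulled in the window, the observations have the same law under $\P_0$ and $\P_a$. So~\eqref{eq:window} gives $\P_0(X_a\ge1)\ge1/3$ whenever $\tau\ge4R$. The windows at the powers of $4$ in $[4R,T/4]$ are disjoint, and there are at least $\log_4(T/(64R))$ of them. Hence
\[
R\ge\frac{k-1}{12}\log_4\frac T{64R}.
\]
If $R\le\sqrt{kT}/128$, the right-hand side is $\Omega(\Lambda)$. Otherwise $R\gtrsim\sqrt{kT}\ge\Lambda/2$.

We next prove $R\gtrsim\sqrt{\bar sT}$. Since $R\ge1/2$, we may assume $T\ge4$. Set $\gamma=8R/(c_0T)$. If $\gamma\le c_0s/k$, Lemma~\ref{lem:explore} with $\tau=\lfloor T/4\rfloor\ge T/8$ gives $R\ge c_0\bar s/(10\gamma)$, and so $R^2\gtrsim\bar sT$.

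Otherwise $R\gtrsim sT/k$. If $T\ge k^2/s$, then $R^2\gtrsim(sT/k)\Lambda\ge\bar sT$. If $T<k^2/s$, then $\bar sT\le k^2\log(\e T/k)\le\Lambda^2\lesssim R^2$, because $\log(\e x)/x$ decreases for $x\ge1$. This proves (I).

\subsection{Adversarial regime with a self-bounding constraint}
Take $c_1=c_0^{3/2}/16$ and define
\[
K=1+\Big\lfloor\frac14\log_4\rho\Big\rfloor,\qquad
\gamma=\Dm\min\Big\{1,\sqrt{c_0KH/C}\Big\},\qquad x_0=\frac{c_0\bar s}{\gamma^2},
\]
with $\gamma=\Dm$ if $C=0$. Then $K\gtrsim L$, $\gamma\le c_0s/k$, and $x_0\ge1/c_0$. Moreover,
\[
\gamma T\ge\Dm T\sqrt{\frac{c_0H}{H+C}}=\sqrt{c_0\rho\bar sT},
\qquad\text{so}\qquad
1\le\frac R{c_0\gamma}\le\frac{\rho^{-1/4}T}{16}.
\]
The interval $[\rho^{-1/4}T/16,\,T/4]$ contains at least $K$ powers of $4$. Lemma~\ref{lem:explore} thus applies to $K$ disjoint windows of the same noisy base environment. Let $N$ be the total number of pulls of arms other than $1$. The quantity $\min\{N,Kx_0\}$ is at least $x_0$ times the number of these windows with $X>x_0$. Hence
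\begin{equation}\label{eq:trunc}
\E_0\min\{N,\lfloor Kx_0\rfloor\}\ge Kx_0/10-1\ge Kx_0/20.
\end{equation}

The final environment follows the noisy base rule until arms other than $1$ have been pulled $\lfloor Kx_0\rfloor$ times. Afterwards it uses $\ell_t=-\Dm e_1$. This is a fixed rule on histories, and its conditional gaps do not depend on which algorithm faces it. Every algorithm therefore satisfies
\[
\Reg\ge\Dm\,\E N-(\Dm-\gamma)Kx_0\ge\Dm\,\E N-C,
\]
because either $\gamma=\Dm$ or $Kx_0=C/\Dm$. This is the required self-bounding constraint.

For the fixed algorithm, $\min\{N,\lfloor Kx_0\rfloor\}$ has the same law as in the base environment. By~\eqref{eq:trunc},
\[
\Reg\ge\frac{\gamma Kx_0}{20}=\frac1{20}\max\big\{c_0KH,\sqrt{c_0KHC}\big\}\gtrsim HL+\sqrt{CHL}.
\]
This proves (II).\qed

\end{document}
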